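# Linear-like Model Reference Adaptive Control without the Minimum Phase Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-like bounds in model reference adaptive control have been established for minimum phase plants with a known delay and a known sign of the high-frequency gain. We remove all three assumptions and allow any known compact set of stabilizable, single-input single-output, discrete-time plants of bounded order. For each $\eta\in(0,1]$ we construct a deterministic switching controller, whose memory grows with time, which provides exponential stability and a convolution bound with constants independent of $\eta$. Its tracking is compared with the noise-free tracking of the best linear time-invariant controller, chosen in hindsight among those whose closed-loop impulse responses obey a prescribed exponential bound. For every reference and every horizon, the error energy is at most $1+\eta$ times this benchmark, plus $O(1/\eta)$ times the squared peak of the reference, plus $O(1/\eta^2)$ times the energy of the noise and initial condition. The last coefficient improves to $O(1/\eta)$ for plants with no zeros on the unit circle, and an example shows that this order is optimal.

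## I. Introduction

An adaptive controller must stabilize an uncertain plant while learning how to make it follow a command. The classical theory, e.g. [1], [2], gives bounded signals and asymptotic tracking. It says little about transients, and its controllers can fail under small modelling errors [3].

Miller and Shahab showed that much more is possible. In pole placement [4] and in $d$-step-ahead control [5], the original projection algorithm yields *linear-like behavior*: the initial condition is forgotten exponentially, and the exogenous inputs enter through a convolution bound. Theorem 1 of [6] proves this for Model Reference Adaptive Control (MRAC). In the noise-free case it also bounds the energy of the tracking error in terms of the initial condition and the peak of the reference. It requires a compact set of minimum phase plants, a known delay, and a known sign of the high-frequency gain. The sequel [7] treats the usual modified estimator, again for minimum phase plants.

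For nonminimum phase plants, linear-like bounds are available along with tracking of prescribed classes of references, such as set-points [8], [9]; see also [10]. The MRAC scheme of [11] admits unstable zeros, provided that they are known. Work on online control, e.g. [12], [13], compares an adaptive controller with the best linear one in hindsight. It covers more general costs than ours, but its regret bounds grow with the horizon, so they give neither a convolution bound nor a square summable error.

In this paper we extend both conclusions of [6, Theorem 1] to **every compact set of stabilizable single-input single-output plants of bounded order**. Exact tracking may now be impossible even when the plant is known. We therefore compare with the best noise-free linear controller whose closed-loop impulse responses obey a given exponential bound, and we come **within a factor $1+\eta$ of its error energy**. The additive terms involve only the peak of the reference, the initial condition and the energy of the noise. For the plants of [6] the benchmark can be made zero, so we recover the tracking bound of that paper and extend it to the noisy case. The price is a more elaborate controller, which switches, occasionally probes, and has growing memory. We make no new claim about the controller of [6].

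Several ingredients are borrowed. Searching through a finite list of stabilizers with a decay test goes back to Fu and Barmish [14]. The feedforward update is a projected filtered-x LMS algorithm [15]. We analyze it with a potential argument as in [16] and a swapping estimate of the type used in [2]. Learning a closed-loop response by slow gradient steps is standard in online control [12], and weighting its coefficients by age also appears in [17]. Deterministic impulse probing is used in [13]. What we add is a bound on the effect of model error that holds for arbitrary zeros, and a supervisor that charges the cost of probing to the tracking error while preserving the convolution bound.

**Notation.** We write $q=z^{-1}$ for the unit delay. A real power series $W=\sum_{k\ge0}W_kq^k$ acts by convolution on signals that vanish for $t<0$. For a fixed $\lambda\in(0,1)$, set
$$\|W\|_\lambda:=\sum_{k\ge0}|W_k|\lambda^{-k},\qquad f^\sharp(t):=\max_{0\le j\le t}\lambda^{t-j}|f(j)|.$$
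The series of finite norm form a commutative Banach algebra, and "invertible" refers to this algebra. The *roots* of a polynomial $W(q)$ are the nonzero $z$ with $W(z^{-1})=0$. A polynomial with $W(0)\ne0$ is invertible if its roots have modulus less than $\lambda$. We will freely use the elementary bounds
$$\lambda^{t-j}f^\sharp(j)\le f^\sharp(t)\ \ (j\le t),\qquad (Wf)^\sharp\le\|W\|_\lambda f^\sharp,\qquad \sum_{t=0}^Tf^\sharp(t)^2\le\frac{1}{1-\lambda^2}\sum_{t=0}^Tf(t)^2. \tag{1}$$
The Euclidean norm of a vector is $\|\cdot\|$, and the $2$-norm of a signal on a time interval $I$ is $\|f\|_I$. If $f$ vanishes before $I$, Young's inequality gives $\|Wf\|_I\le\|W\|_\lambda\|f\|_I$.

## II. The Setup

Taking the initial time to be zero, consider the plant
$$y(t)+\sum_{i=1}^na_iy(t-i)=\sum_{i=1}^nb_iu(t-i)+w(t),\qquad t\ge0, \tag{2}$$
with output $y$, input $u$ and noise $w$. Put $A:=1+\sum a_iq^i$ and $B:=\sum b_iq^i$. The vector $\theta=(a_1,\dots,a_n,b_1,\dots,b_n)$ lies in a known set $\mathcal S$. Any of its entries may vanish, so neither the delay nor the exact order is known. Define
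$$\phi(t):=[\,y(t)\ \cdots\ y(t-n+1)\ \ u(t)\ \cdots\ u(t-n+1)\,]^\top,\qquad x_0:=\phi(-1).$$

The reference model starts at rest and is given by
$$Ly^*=q^DHr. \tag{3}$$
Here $D\ge0$ is an integer, $L$ and $H$ are polynomials, $L(0)=1$, and the roots of $L$ lie in the open unit disk. The signal $p:=(H/L)r$ is available to the controller, and $y^*=q^Dp$. The tracking error is $\varepsilon:=y-y^*$.

**Assumption 1.** The set $\mathcal S$ is compact, and for each $\theta\in\mathcal S$ the common roots of $A$ and $B$ lie in the open unit disk.

Let $\underline\lambda$ be the supremum of the moduli of these common roots and of the roots of $L$, or zero if there are none. By compactness $\underline\lambda<1$. From now on we fix
$$\lambda\in(\underline\lambda,1),\qquad \sigma\in(0,\lambda),\qquad M>0.$$

Suppose that a linear time-invariant controller with inputs $y$ and $p$ is applied to the noise-free plant at rest. Then $y=Yp$ and $u=Up$ for some series with $AY=BU$. We call a pair $(Y,U)$ *admissible* if
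$$AY=BU,\qquad |Y_k|\le M\sigma^k,\quad |U_k|\le M\sigma^k\quad(k\ge0). \tag{4}$$
The pair $(0,0)$ is always admissible. Our benchmark is
$$J_T:=\inf_{(Y,U)\text{ admissible}}\ \sum_{t=0}^T\big[(Yp)(t)-y^*(t)\big]^2. \tag{5}$$
The pair in (5) is chosen with full knowledge of $\theta$, $r$ and $T$.

Throughout, $C$ denotes a positive constant which may change from line to line. All constants depend only on $\mathcal S$, the reference model, $\lambda$, $\sigma$ and $M$. In particular, they do not depend on the step size $\mu$ introduced below.

### A. Initialization

The controller treats $y$ and $u$ as zero at negative times, and we do the same in the analysis. Then
$$Ay=Bu+\bar w, \tag{6}$$
where $\bar w-w$ is supported on $[0,n-1]$ and is bounded by $C\|x_0\|$. Define the reference level $m:=p^\sharp$, which the controller can compute, and the noise level $\omega:=\bar w^\sharp$, which it cannot. By (1),
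$$m\le Cr^\sharp,\qquad \omega(t)\le w^\sharp(t)+C\lambda^t\|x_0\|. \tag{7}$$

Using the zero-extended signals, define
$$x(t):=[\,y(t)\ \cdots\ y(t-n+1)\ \ u(t-1)\ \cdots\ u(t-n+1)\,]^\top .$$
This vector is known before $u(t)$ is chosen. We have $\|\phi(t)\|\le\|x(t)\|+|u(t)|+C\lambda^t\|x_0\|$, as well as
$$\|x(t+1)\|\le C\big(\|x(t)\|+|u(t)|\big)+\omega(t+1). \tag{8}$$

### B. A Finite List of Feedback Laws

We use laws of the form $Ru+Qy=v$, where $R$ and $Q$ are polynomials of degree less than $n$ and $R(0)=1$. Given such a pair, write
$$P:=AR+BQ,\qquad G:=B/P.$$
For a second parameter $\hat\theta\in\mathcal S$, define $\hat A,\hat B,\hat P,\hat G$ in the same way, with the same pair $(R,Q)$. The discrepancy between the two plants is measured by $\Delta:=\hat AB-A\hat B$.

**Proposition 1.** *There are pairs $(R_i,Q_i)$, $i=1,\dots,N$, an assignment of one pair to each element of $\mathcal S$, and constants $c_1,\delta_0>0$ with the following property. If $\theta,\hat\theta\in\mathcal S$ satisfy $\|\Delta\|_\lambda\le\delta_0$ and $(R,Q)$ is assigned to $\hat\theta$, then*
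$$\|P^{-1}\|_\lambda\le c_1,\qquad \|G-\hat G\|_\lambda\le C\|\Delta\|_\lambda .$$

We call a listed pair *suitable* for $\theta$ if $\|P^{-1}\|_\lambda\le c_1$. Taking $\hat\theta=\theta$ shows that the pair assigned to $\theta$ is suitable for it.

**Proposition 2.** *There is a constant $c_2\ge1$ for which the following holds. Let $(R,Q)$ be suitable for $\theta$, let $u$ be any input, and let $s\ge0$. Put $\bar v(t):=(Ru+Qy)(t)$ for $t\ge s$ and $\bar v(t):=0$ for $t<s$. Then, for $t\ge s$,*
$$\|x(t)\|\le c_2\Big[\lambda^{t-s}\|x(s)\|+\max_{s\le j<t}\lambda^{t-j}|\bar v(j)|+\omega(t)\Big], \tag{9}$$
$$|y(t)-(G\bar v)(t)|\le c_2\big[\lambda^{t-s}\|x(s)\|+\omega(t)\big]. \tag{10}$$

An empty maximum is zero. Both propositions are proved in the Appendix.

### C. Parameter Estimation

A *probe* of size $\kappa>0$ starting at time $s$ is the input
$$u(s+2n)=\kappa,\qquad u(t)=0\ \text{ for all other }t\in[s,s+4n].$$
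At its end we choose any
$$\hat\theta\in\operatorname*{argmin}_{\hat\theta\in\mathcal S}\ \max_{s+n\le t\le s+4n}\big|(\hat Ay-\hat Bu)(t)\big|. \tag{11}$$

**Proposition 3.** *Whatever the state at time $s$, the estimate (11) satisfies $\|\Delta\|_\lambda\le C\,\omega(s+4n)/\kappa$.*

*Proof.* Put $\hat w:=\hat Ay-\hat Bu$. The true parameter competes in (11), so both $|\bar w|$ and $|\hat w|$ are at most $C\omega(s+4n)$ on $[s+n,s+4n]$. By (6), $\Delta u=A\hat w-\hat A\bar w$. Evaluate this at $t=s+2n+k$ for $k=0,\dots,2n$. Since $\deg\Delta\le2n$, the left side equals $\kappa\Delta_k$. The right side involves only times in $[s+n,s+4n]$. ∎

### D. The Control Law

The controller has one tuning parameter $\mu\in(0,1]$. It also uses the constants
$$M_1:=M\max_i\sum_k\big(|R_{i,k}|+|Q_{i,k}|\big)\sigma^{-k},\qquad c_3:=\frac{M_1}{1-\sigma/\lambda},\qquad \Gamma:=2c_2(1+c_3).$$
It consists of a regulator, a feedforward filter and a supervisor.

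**The regulator** tries the listed pairs in cyclic order, beginning with the first. During the trial of pair $i$ it sets $(R_iu+Q_iy)(t)=0$. A trial begun at time $\tau$ ends at the first $t>\tau$ for which
$$\|x(t)\|>2c_2\lambda^{t-\tau}\|x(\tau)\|, \tag{12}$$
and the next trial begins at that same $t$. The regulator's input always satisfies $|u(t)|\le C\|x(t)\|$.

**The feedforward filter** is adapted in *epochs*, each of which lasts until the next one begins. An epoch starting at time $s$ has a *level* $\kappa$, namely the integer power of $2$ with $m(s)\le\kappa<2m(s)$. It opens with a probe of size $\kappa$. The probe determines $\hat\theta$, the pair $(R,Q)$ assigned to $\hat\theta$, and $\hat G$. The rest of the epoch, from $s':=s+4n+1$ on, is its *adaptation interval*, which may be empty.

Let $\tilde p$ equal $p$ from time $s'$ on and zero before, and put $\psi:=\hat G\tilde p$. At every time $t$ in the adaptation interval we compute
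$$v(t)=\sum_{k\ge0}F_k(t)\,\tilde p(t-k), \tag{13}$$
$$F_k(t+1)=\operatorname{Proj}_{[-M_1\sigma^k,\,M_1\sigma^k]}\Big\{F_k(t)-\frac{\mu\sigma^k}{\kappa^2}\,\varepsilon(t)\,\psi(t-k)\Big\},\qquad k\ge0, \tag{14}$$
where $\operatorname{Proj}$ returns the nearest point of the interval. The initial value $F(s')$ is the final value of $F$ in the most recent epoch with *the same level and the same pair*, or zero if there is no such epoch. Only finitely many coefficients are nonzero at any time. The projection ensures that $|v(t)|\le c_3m(t)$.

**The supervisor** never interrupts a probe. At any other time $t$ it tests whether
$$\|x(t)\|<m(t),\qquad\text{or}\qquad t-1\text{ was a tracking time and }\|x(t)\|\le\Gamma m(t). \tag{15}$$
It then acts as follows.

1. If (15) fails, $t$ is a *regulation time* and the regulator supplies $u(t)$. The regulator is restarted unless $t-1$ was also a regulation time.
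2. If (15) holds, a new epoch starts at $t$ provided that there has been no epoch so far, or that the current epoch satisfies
$$m(t)>\kappa\qquad\text{or}\qquad\sum_{j=s'}^{t-1}\varepsilon(j)^2>\kappa^2/\mu. \tag{16}$$
3. Otherwise $t$ is a *tracking time*, and $u(t)$ is defined by $(Ru+Qy)(t)=v(t)$.

When (15) holds for the first time we have $m(t)>0$, and $m$ stays positive afterwards. Hence the levels are well defined. A maximal interval of regulation times is called a *regulation run*. Each run either precedes the first epoch or lies within one adaptation interval.

## III. The Analysis

We first obtain bounds that hold however poor the estimates are. We then obtain a much sharper bound on epochs in which the noise is small compared with the level.

### A. The Regulator

**Proposition 4.** *On a regulation run starting at $\tau$,*
$$m(t)\le\|x(t)\|\le C\big[\lambda^{t-\tau}\|x(\tau)\|+\omega(t)\big]. \tag{17}$$

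*Proof.* The first inequality holds because (15) fails. Put $Z(t):=\lambda^{-t}\|x(t)\|$ and $Z_w(t):=\lambda^{-t}\omega(t)$, and note that $Z_w$ is nondecreasing. Consider a trial begun at $\tau_1$. By (8) and (12),
$$Z(t)\le CZ(\tau_1)+Z_w(t)$$
up to and including the time at which the trial ends.

If the pair is suitable and its trial ends at $t$, then (9) and (12) give $Z(t)\le\frac12Z(t)+c_2Z_w(t)$, so $Z(t)\le2c_2Z_w(t)$. Every time in the run is separated by at most $N$ trials from either $\tau$ or the end of a suitable trial. Applying the displayed bound at most $N$ times gives $Z(t)\le C[Z(\tau)+Z_w(t)]$. ∎

### B. Crude Bounds

**Proposition 5.** *For every $\mu\in(0,1]$ the following hold.*

*(i) Before the first epoch $m(t)\le C\omega(t)$, and for all $t\ge0$,*
$$\|x(t)\|+|u(t)|+|\varepsilon(t)|\le C\big[m(t)+\omega(t)\big]. \tag{18}$$

*(ii) In each epoch $\|x(s')\|\le C[\kappa+\omega(s')]$, and $m(t)\le C[\kappa+\omega(t)]$ on the adaptation interval.*

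*(iii) On each initial segment $I'$ of an adaptation interval,*
$$\|\varepsilon\|_{I'}^2\le C\big[\kappa^2/\mu+\|\omega\|_{I'}^2\big]. \tag{19}$$

*(iv) If the pair used in an epoch is suitable for $\theta$, then at each regulation time of that epoch $\|x(t)\|\le C[\lambda^{t-s'}\kappa+\omega(t)]$.*

*Proof.* At a tracking time we have $m(t)\le\kappa$ and $\|x(t)\|\le\Gamma m(t)$, and hence $|u(t)|\le Cm(t)$. At the start of a probe $\|x(s)\|\le\Gamma\kappa$, and $|u|\le\kappa$ during the probe. So (8) gives
$$\|x(t)\|\le C[\kappa+\omega(t)],\qquad s\le t\le s'.$$
On this range we also have $\kappa<2m(s)\le Cm(t)$.

A regulation run starts at $\tau=0$, at $\tau=s'$, or just after a tracking time. In the first case $\|x(0)\|=\omega(0)$, so (17) gives the first claim of (i). In the last case (8) gives $\|x(\tau)\|\le Cm(\tau-1)+\omega(\tau)$, with $m(\tau-1)\le\kappa$. In all three cases $\|x(\tau)\|\le C[m(\tau)+\omega(\tau)]$, and (17) extends this bound along the run. Since $|y^*|\le\lambda^{-D}m$, we obtain (18).

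The same estimates show that, on a run starting at $\tau$ inside an epoch,
$$m(t)\le\|x(t)\|\le C\big[\lambda^{t-\tau}\kappa+\omega(t)\big]. \tag{20}$$
This completes the proof of (ii).

For (iii), let $t_*$ be the last tracking time in $I'$. By (16), the error energy on $[s',t_*)$ is at most $\kappa^2/\mu$, and (18) gives $|\varepsilon(t_*)|\le C[\kappa+\omega(t_*)]$. The rest of $I'$ lies in a single regulation run, as does all of $I'$ if there is no tracking time. By (18) and (20), the error energy there is at most $C[\kappa^2+\|\omega\|^2_{I'}]$.

For (iv), the case $\tau=s'$ is (20). Otherwise the run is preceded by a maximal interval $[\tau_1,\tau)$ of tracking times, and $\|x(\tau_1)\|<m(\tau_1)$ by (15). Then (9) gives
$$\|x(\tau)\|\le\tfrac12\Gamma m(\tau)+c_2\omega(\tau).$$
Since (15) fails at $\tau$, we have $\Gamma m(\tau)<\|x(\tau)\|$. Therefore $\|x(\tau)\|\le2c_2\omega(\tau)$, and (17) gives $\|x(t)\|\le C\omega(t)$ along the run. ∎

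### C. A Better Bound

Fix an admissible pair $(Y,U)$ and let $\varepsilon^\circ:=Yp-y^*$. For an epoch with pair $(R,Q)$, define
$$F^\circ:=RU+QY,\qquad V(t):=\sum_{k\ge0}\sigma^{-k}\big(F_k(t)-F_k^\circ\big)^2 .$$
By (4) we have $|F_k^\circ|\le M_1\sigma^k$, so $0\le V\le C$. Moreover $BF^\circ=RAY+QBY=PY$, so $GF^\circ=Y$. Finally, put
$$\beta:=\min_{|z|=1}|B(z^{-1})|,$$
which may be zero.

**Proposition 6.** *There is a constant $\delta>0$ with the following property. Let $I=[s,t_1]$ be an initial segment of an epoch, with $t_1\ge s'$, and let $I':=[s',t_1]$. If $\omega\le\delta\kappa$ on $I$, then*
$$\|\varepsilon\|_{I'}^2\le(1+\mu)\|\varepsilon^\circ\|_{I'}^2+C\mu\|\varepsilon\|_{I'}^2+\frac{\kappa^2}{\mu}\big[V(s')-V(t_1+1)\big]+C\kappa^2+\frac{C\|\omega\|_I^2}{\mu(\mu+\beta^2)}. \tag{21}$$

*Proof.* Choose $\delta$ so that Proposition 3 gives $\|\Delta\|_\lambda\le\delta_0$. By Proposition 1, the pair is suitable, $\|G\|_\lambda+\|\hat G\|_\lambda\le C$, and $\|G-\hat G\|_\lambda\le C\omega(s+4n)/\kappa$.

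Write $\Omega:=\|\omega\|_I$. In the rest of the proof, norms and inner products of signals are taken over $I'$, and the signals $v,\varepsilon,\varepsilon^\circ$ are set to zero before $s'$. Since $\omega(s+4n)\le\min\{\Omega,\delta\kappa\}$, the bound (19) gives
$$\|G-\hat G\|_\lambda\,\|\varepsilon\|\le C\Omega/\sqrt\mu. \tag{22}$$
By Proposition 5(i) and (ii), the signals $m,\tilde p,\psi,v,\varepsilon$ are all bounded by $C\kappa$ on $I'$.

**Step 1: The error equations.** Put $h(t):=\lambda^{t-s'}\kappa+\omega(t)$. Then $\|h\|\le C(\kappa+\Omega)$, and $\lambda^{t-j}h(j)\le h(t)$ for $s'\le j\le t$.

Apply Proposition 2 from time $s'$. At tracking times $\bar v=v$. At regulation times $|\bar v-v|\le C\|x\|\le Ch$, by (17) and Proposition 5(iv). Hence (10) and Proposition 5(ii) give $|y-Gv|\le Ch$ on $I'$. Also $(p-\tilde p)^\sharp(t)\le\lambda^{t-s'}m(s')\le Ch(t)$. Since $GF^\circ=Y$, we obtain
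$$\varepsilon=Gv-q^D\tilde p+\nu_1,\qquad \varepsilon^\circ=GF^\circ\tilde p-q^D\tilde p+\nu_2,\qquad |\nu_1|+|\nu_2|\le Ch, \tag{23}$$
where $\nu_1$ and $\nu_2$ vanish before $s'$. The feedforward error $\zeta:=v-F^\circ\tilde p$ therefore satisfies $|\zeta|\le C\kappa$ and
$$G\zeta=\varepsilon-\varepsilon^\circ-\nu_1+\nu_2 . \tag{24}$$

**Step 2: Swapping.** For a signal $f$ that vanishes before $s'$, write $(F\circ f)(t):=\sum_kF_k(t)f(t-k)$, so that $v=F\circ\tilde p$. Young's inequality gives $\|F\circ f\|\le C\|f\|$. By (14),
$$\sum_k|F_k(t+1)-F_k(t)|\le C\mu|\varepsilon(t)|/\kappa.$$
For any series $W$ of finite norm,
$$\big[Wv-F\circ(W\tilde p)\big](t)=\sum_{j=0}^{t-s'}W_j\sum_k\big[F_k(t-j)-F_k(t)\big]\tilde p(t-j-k).$$
The modulus of the right side is at most
$$C\mu\sum_j|W_j|\sum_{i=1}^j|\varepsilon(t-i)|\le C\mu\|W\|_\lambda\sum_{i\ge1}\lambda^i|\varepsilon(t-i)|.$$
Consequently
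$$\|Wv-F\circ(W\tilde p)\|\le C\mu\|W\|_\lambda\|\varepsilon\|. \tag{25}$$
We write $f\approx g$ to mean $\|f-g\|\le C\mu\|\varepsilon\|$.

**Step 3: Two bounds on $\zeta$.** If $G$ vanishes on the unit circle, (24) alone does not bound $\zeta$. We use instead the fact that scalar filters commute. By (23) and two applications of (25),
$$q^Dv\approx F\circ(q^D\tilde p)=F\circ(GF^\circ\tilde p)-F\circ(\varepsilon^\circ-\nu_2)\approx GF^\circ v-F\circ(\varepsilon^\circ-\nu_2).$$
On the other hand, (23) gives $q^DF^\circ\tilde p=GF^\circ v-F^\circ(\varepsilon-\nu_1)$. Subtracting, we find that
$$q^D\zeta\approx F^\circ(\varepsilon-\nu_1)-F\circ(\varepsilon^\circ-\nu_2).$$
The norm of $q^D\zeta$ omits at most $D$ values of $\zeta$, each bounded by $C\kappa$. Thus
$$\|\zeta\|\le C\big(\|\varepsilon\|+\|\varepsilon^\circ\|+\kappa+\Omega\big). \tag{26}$$

If $\beta>0$ there is a second bound. On the unit circle $|G|\ge\beta/\|P\|_\lambda\ge\beta/C$. Set $\zeta$ to zero after $t_1$; then $|(G\zeta)(t)|\le C\lambda^{t-t_1}\kappa$ for $t>t_1$. Parseval's theorem and (24) now give
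$$\|\zeta\|\le\frac C\beta\big(\|\varepsilon-\varepsilon^\circ\|+\kappa+\Omega\big). \tag{27}$$

**Step 4: The potential.** The projection in (14) does not increase the distance to $F_k^\circ$. Expanding the square, and using $\sum_k\sigma^k\psi(t-k)^2\le C\kappa^2$, we get
$$2\varepsilon(t)\big[F\circ\psi-F^\circ\psi\big](t)\le\frac{\kappa^2}{\mu}\big[V(t)-V(t+1)\big]+C\mu\,\varepsilon(t)^2 .$$
By (25) and (24),
$$F\circ\psi-F^\circ\psi\approx\hat G\zeta=\varepsilon-\varepsilon^\circ-\nu_1+\nu_2+(\hat G-G)\zeta.$$
Sum over $I'$, and use (22) together with the identity $2\langle\varepsilon,\varepsilon-\varepsilon^\circ\rangle=\|\varepsilon\|^2-\|\varepsilon^\circ\|^2+\|\varepsilon-\varepsilon^\circ\|^2$. This yields
$$\begin{aligned}\|\varepsilon\|^2+\|\varepsilon-\varepsilon^\circ\|^2\le{}&\|\varepsilon^\circ\|^2+C\mu\|\varepsilon\|^2+\frac{\kappa^2}{\mu}\big[V(s')-V(t_1+1)\big]\\&+C\langle|\varepsilon|,h\rangle+\frac{C\Omega}{\sqrt\mu}\|\zeta\|.\end{aligned} \tag{28}$$
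Since $|\varepsilon|\le C\kappa$,
$$\langle|\varepsilon|,h\rangle\le C\kappa^2+\|\varepsilon\|\Omega\le C\kappa^2+\mu\|\varepsilon\|^2+\Omega^2/\mu.$$

It remains to bound the last term of (28). If $\beta^2\le\mu$, then (26) shows that it is at most
$$\mu\big(\|\varepsilon\|^2+\|\varepsilon^\circ\|^2\big)+\kappa^2+C\Omega^2/\mu^2.$$
If $\beta^2>\mu$, then (27) shows that it is at most
$$\|\varepsilon-\varepsilon^\circ\|^2+\kappa^2+\Omega^2+C\Omega^2/(\mu\beta^2),$$
and the first of these terms cancels against the left side of (28). As $\mu+\beta^2\le C$, both cases give (21). ∎

## IV. The Main Result

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\lambda\in(\underline\lambda,1)$, $\sigma\in(0,\lambda)$ and $M>0$. There are constants $c>0$ and $c_4\ge1$ such that, for every $\eta\in(0,1]$, the controller of Section II-D with $\mu=\eta/c_4$ has the following properties. For every $\theta\in\mathcal S$, every $x_0$, all sequences $r$ and $w$, and every $t\ge0$,*
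$$\begin{aligned}\|\phi(t)\|&\le c\big[\lambda^t\|x_0\|+r^\sharp(t)+w^\sharp(t)\big]\\&\le c\lambda^t\|x_0\|+\sum_{j=0}^tc\lambda^{t-j}\big(|r(j)|+|w(j)|\big).\end{aligned} \tag{29}$$
*Moreover, with $J_T$ as in (5) and $\beta=\min_{|z|=1}|B(z^{-1})|\ge0$, for every $T\ge0$,*
$$\sum_{t=0}^T\varepsilon(t)^2\le(1+\eta)J_T+\frac c\eta\max_{0\le t\le T}r(t)^2+\frac{c}{\eta(\eta+\beta^2)}\Big[\|x_0\|^2+\sum_{t=0}^Tw(t)^2\Big]. \tag{30}$$

**Remark 1.** The bound (29) gives a finite gain from $(r,w)$ to $\phi$ in every $\ell_p$ norm, and this gain bound does not deteriorate as $\eta\to0$. In (30), apart from the benchmark, the reference enters only through its peak. No persistent excitation is assumed.

**Remark 2.** The common roots of $A$ and $B$ limit the decay rate of every controller. Suppose that a common factor $g$, with $g(0)=1$, has a root of modulus greater than $\lambda$. From rest we have $(A/g)y-(B/g)u=w/g$ for every input. If $w$ is an impulse, the right side is not $O(\lambda^t)$, so (29) is impossible.

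**Proof of Theorem 1.** The bound (29) follows from (18), (7) and the comparison of $\phi$ with $x$ in Section II-A.

To prove (30), fix $T$ and an admissible pair $(Y,U)$. Put
$$\mathcal E:=\|\varepsilon\|_{[0,T]}^2,\qquad \bar m:=\max_{0\le t\le T}m(t).$$
Partition $[0,T]$ into the period $I_0$ before the first epoch and the epochs $I_1,\dots,I_K$, with the last interval cut off at $T$. Proposition 5(i) gives $\|\varepsilon\|_{I_0}^2\le C\|\omega\|_{I_0}^2$. If $K=0$, then (30) follows from (1) and (7), so assume that $K\ge1$.

Let $\kappa_j<2\bar m$ be the level of epoch $j$, let $I_j'$ be the part of $I_j$ after its probe, and put $\Omega_j:=\|\omega\|_{I_j}$. Let $\Theta_j$ be the decrease of $V$ over $I_j'$, with $\Theta_j:=0$ if $I_j'$ is empty. We claim that for every $j\ge1$,
$$\|\varepsilon\|_{I_j'}^2\le(1+\mu)\|\varepsilon^\circ\|_{I_j'}^2+C\mu\|\varepsilon\|_{I_j'}^2+\frac{\kappa_j^2}{\mu}\Theta_j+C\kappa_j^2+\frac{C\Omega_j^2}{\mu(\mu+\beta^2)}. \tag{31}$$
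This is trivial if $I_j'$ is empty. Otherwise there are two cases.

**Case 1:** $\omega\le\delta\kappa_j$ throughout $I_j$. Here (31) is Proposition 6.

**Case 2:** $\omega>\delta\kappa_j$ somewhere in $I_j$. Then $\kappa_j\le\Omega_j/\delta$. Since $|\Theta_j|\le C$, the bound (19) gives
$$\|\varepsilon\|_{I_j'}^2-\frac{\kappa_j^2}{\mu}\Theta_j\le C\Big[\frac{\kappa_j^2}{\mu}+\Omega_j^2\Big]\le\frac{C\Omega_j^2}{\mu},$$
which implies (31).

Next we bound the error during the probes. If $j<K$, then $m(t)\le Cm(s')$ during the probe of epoch $j$. The time $s'$ either lies in $I_j'$, in which case $m(s')\le C(\kappa_j+\Omega_j)$ by Proposition 5(ii), or starts the next epoch, in which case $m(s')\le\kappa_{j+1}$. For $j=K$ we simply use $m\le\bar m$. By (18), the total error energy during probes is at most
$$C\Big[\bar m^2+\sum_{j=1}^K\big(\kappa_j^2+\Omega_j^2\big)\Big]. \tag{32}$$

We now sum the levels. An epoch $j<K$ ends because one of the conditions in (16) holds. The first implies that $\kappa_j\le\kappa_{j+1}/2$, since the levels are powers of $2$. The second implies that $\kappa_j^2<\mu\|\varepsilon\|_{I_j}^2$. Hence $\sum_j\kappa_j^2\le\frac14\sum_j\kappa_j^2+\mu\mathcal E+4\bar m^2$, and so
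$$\sum_{j=1}^K\kappa_j^2\le C\big(\mu\mathcal E+\bar m^2\big). \tag{33}$$

Finally, epochs with the same level and the same pair share the same $F^\circ$, and each starts from the filter left by the previous one. Their terms $\Theta_j$ therefore telescope to at most $C$. There are $N$ pairs, and the distinct levels are powers of $2$ below $2\bar m$. Thus
$$\sum_{j=1}^K\kappa_j^2\Theta_j\le C\bar m^2. \tag{34}$$

Add (31) over $j$, include $I_0$ and (32), and use (33) and (34). For some constant $c_5\ge1$ we obtain
$$(1-c_5\mu)\,\mathcal E\le(1+\mu)\|\varepsilon^\circ\|_{[0,T]}^2+\frac{C\bar m^2}{\mu}+\frac{C\|\omega\|_{[0,T]}^2}{\mu(\mu+\beta^2)}.$$
Take $c_4:=2(1+c_5)$ and $\mu=\eta/c_4$. Then $1-c_5\mu\ge\frac12$ and $(1+\mu)/(1-c_5\mu)\le1+\eta$. Bound $\bar m$ and $\omega$ by (7) and (1). The controller and the constants do not depend on $(Y,U)$, so we may take the infimum over admissible pairs. This gives (30). ∎

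We record two cases in which the benchmark is small. The first contains the plant sets of [6] and allows an unknown sign and delay.

**Corollary 1.** *Let $\mathcal S$ be a union of compact sets $\mathcal S_d$, $1\le d\le D$, some of which may be empty. Suppose that on $\mathcal S_d$ we have $B=q^dB_0$, where $B_0(0)\ne0$ and the roots of $B_0$ lie in the open unit disk. Let $\lambda_*<1$ bound the moduli of all these roots and of the roots of $L$. For each $\lambda\in(\lambda_*,1)$ there are a controller and a constant $c$ for which (29) holds and*
$$\sum_{t=0}^\infty\varepsilon(t)^2\le c\Big[\|x_0\|^2+\sup_{t\ge0}r(t)^2+\sum_{t=0}^\infty w(t)^2\Big].$$

*Proof.* Assumption 1 holds with $\underline\lambda\le\lambda_*$. Choose $\sigma\in(\lambda_*,\lambda)$, and take $Y=q^D$ and $U=q^{D-d}A/B_0$. By compactness, $|B_0|$ is uniformly bounded below on the disk $|q|\le1/\sigma$. Cauchy's estimates then give one $M$ for which (4) holds for every $\theta\in\mathcal S$. So $J_T=0$, and we apply Theorem 1 with $\eta=1$. ∎

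**Corollary 2.** *Suppose that Assumption 1 holds, and fix $\lambda$, $\sigma$, an integer $\ell\ge1$ and $b>0$. There are $M$ and $c$ such that the controller with $\eta=1$ has the following property. Let $E$ be a real polynomial with $E(0)=1$ and $1\le\deg E\le\ell$, each of whose roots $z$ satisfies $|z|=1$ and $|B(z^{-1})|\ge b$. Then*
$$\sum_{t=0}^\infty\varepsilon(t)^2\le c\Big[\|x_0\|^2+\sup_{t\ge0}r(t)^2+\sum_{t=0}^\infty w(t)^2+\sum_{t=0}^\infty(Er)(t)^2\Big].$$

*Proof.* Since $B$ and $E$ are coprime, there are unique polynomials $X,Z$ with $BX+EZ=q^D$ and $\deg X<\deg E$. For each value of $\deg E$, the pairs $(\theta,E)$ in question form a compact set, on which $X$ and $Z$ vary continuously. So $(Y,U)=(BX,AX)$ is admissible for one fixed $M$. Its error is $-Z(H/L)Er$, and the result follows from (30). ∎

If $r$ is a sum of sinusoids whose frequencies correspond to the roots of $E$, then $(Er)(t)=0$ for $t\ge\ell$. For square summable noise the error is then square summable, even if the plant has unstable zeros. The controller does not need to know the frequencies.

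## V. Robustness

The first inequality in (29) gives tolerance of unmodelled dynamics directly. Suppose that $w=w_1+w_2$, where
$$|w_2(t)|\le\gamma\max_{0\le j<t}\lambda^{t-j}\|\phi(j)\|.$$
Put $\Phi(t):=\max_{0\le j\le t}\lambda^{t-j}\|\phi(j)\|$. Then $w_2^\sharp\le\gamma\Phi$, and (29) gives
$$\Phi(t)\le c\big[\lambda^t\|x_0\|+r^\sharp(t)+w_1^\sharp(t)\big]+c\gamma\Phi(t).$$
If $\gamma\le1/(2c)$, then (29) holds with $w_1$ in place of $w$ and $2c$ in place of $c$. This margin is independent of $\eta$.

## VI. An Example

For a plant with no zeros on the unit circle, the noise coefficient in (30) is $O(1/\eta)$. We now show that this order cannot be improved, even if the convolution bound is given up. Let $\mathcal S$ consist of the two plants
$$y(t)=u(t-2)+w(t)\qquad\text{and}\qquad y(t)=u(t-1)+w(t),$$
both of which have $\beta=1$. Let $y^*(t)=r(t-1)$ and $M\ge1/\sigma$.

**Proposition 7.** *Let $\eta,\gamma_r,\gamma_w\ge0$. Suppose that a causal deterministic controller achieves*
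$$\sum_{t=0}^T\varepsilon(t)^2\le(1+\eta)J_T+\gamma_r\max_{0\le t\le T}r(t)^2+\gamma_w\sum_{t=0}^Tw(t)^2$$
*for both plants, from rest, for all $r$, $w$ and $T$. Then $4\eta\gamma_w\ge1$. In particular, $\eta=0$ is impossible.*

*Proof.* Let $r(0),r(1),\dots$ be independent and uniformly distributed on $\{-1,1\}$. Apply the controller to the first plant with $w=0$, and put $\mathcal U_T:=\mathbb E\sum_{t=0}^Tu(t)^2$. Since $u(t-2)$ is independent of $r(t-1)$,
$$\mathbb E\sum_{t=0}^T\varepsilon(t)^2=T+\mathcal U_{T-2},\qquad T\ge2.$$
The pair $(0,0)$ shows that $J_T\le T$. Hence $\mathcal U_{T-2}\le\eta T+\gamma_r$.

For each realization of $r$, now apply the controller to the second plant with $w(t):=u(t-2)-u(t-1)$, where $u$ is the input from the first experiment. By induction on $t$, both experiments have the same input and output. For the second plant the pair $(Y,U)=(q,1)$ is admissible, so $J_T=0$. Taking expectations, we obtain
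$$T\le\gamma_r+4\gamma_w\,\mathcal U_{T-1}\le\gamma_r+4\gamma_w\big[\eta(T+1)+\gamma_r\big].$$
Divide by $T$ and let $T\to\infty$. ∎

## VII. Conclusion

For a known compact set of single-input single-output plants of bounded order, stabilizability is enough for linear-like MRAC. The convolution bound is compatible with an error energy within a factor $1+\eta$ of the linear benchmark (5), up to the additive terms in (30). Without zeros on the unit circle, the resulting noise coefficient of order $1/\eta$ is optimal.

Three questions remain open. With zeros on the unit circle, our upper bound on the noise coefficient has order $1/\eta^2$, and we have no lower bound better than order $1/\eta$. We also do not know whether a controller of fixed dimension can achieve (30). Finally, the proof of (26) uses commutativity, so multivariable plants will need a further idea.

## Appendix

**Proof of Proposition 1.** Fix $\theta\in\mathcal S$, and let $g$ be the greatest common divisor of $A$ and $B$, normalized by $g(0)=1$. It is invertible because $\lambda>\underline\lambda$. There are polynomials $R,Q$ of degree less than $n$ with $AR+BQ=g$. Indeed, if $g=A$ we take $R=1$ and $Q=0$. Otherwise $A/g$ and $B/g$ are coprime and nonconstant, and we use Bézout's identity. Evaluating at $q=0$ gives $R(0)=1$.

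Inversion is continuous, so for all parameters near $\theta$ the same pair gives $\|P^{-1}\|_\lambda\le2\|g^{-1}\|_\lambda$. A finite subcover of $\mathcal S$ provides the list, the assignment, and a constant $c_0$ which bounds $\|P^{-1}\|_\lambda$ whenever the pair is assigned to the plant.

Now let $(R,Q)$ be assigned to $\hat\theta$ and $(R',Q')$ to $\theta$, and put $P':=AR'+BQ'$. Direct expansion gives
$$(\hat AR'+\hat BQ')\,P=P'\hat P+\Delta\,(R'Q-Q'R).$$
We have $\|(P'\hat P)^{-1}\|_\lambda\le c_0^2$. Choose $\delta_0$ so that $\delta_0c_0^2\|R'Q-Q'R\|_\lambda\le\frac12$ for any two listed pairs. If $\|\Delta\|_\lambda\le\delta_0$, a Neumann series shows that the right side has an inverse of norm at most $2c_0^2$. Hence $P$ is invertible, with a uniform bound $c_1$ on the norm of its inverse. The last claim follows from $G-\hat G=\Delta R/(P\hat P)$. ∎

**Proof of Proposition 2.** Let $\tilde y$ and $\tilde w$ equal $y$ and $\bar w$ for $t>s$, and zero otherwise. Let $\tilde u$ equal $u$ for $t\ge s$, and zero otherwise. Then
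$$A\tilde y-B\tilde u=\tilde w+f_1,\qquad R\tilde u+Q\tilde y=\bar v+f_2.$$
Here $f_1$ and $f_2$ are supported in $[s,s+n]$, and their values are linear combinations of the entries of $x(s)$ with uniformly bounded coefficients. Thus $f_i^\sharp(t)\le C\lambda^{t-s}\|x(s)\|$ for $t\ge s$. Solving the two equations gives
$$\tilde y=P^{-1}\big[B(\bar v+f_2)+R(\tilde w+f_1)\big],\qquad \tilde u=P^{-1}\big[A(\bar v+f_2)-Q(\tilde w+f_1)\big].$$
The first formula and (1) give (10) for $t>s$. For $t=s$, the bound (10) holds because $(G\bar v)(s)=0$ and $|y(s)|\le\|x(s)\|$.

Each entry of $x(t)$ is either a value $\tilde y(j)$ with $t-n<j\le t$, a value $\tilde u(j)$ with $t-n<j<t$, or an entry of $x(s)$. The last case occurs only when $t-s<n$. Since $B(0)=0$, none of these values involves $\bar v(t)$. Applying (1) to the two formulas proves (9). ∎
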